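\documentclass[12pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Dichotomy for Optimal Mobility Aware Routing Auctions with Dependent Costs and Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mobile ad hoc network, a route must be bought from bidders who privately know their forwarding costs and how long they can stay connected. Khaledi, Khaledi and Rabiee gave a payment minimizing auction for identically distributed routes, assuming that cost is independent of duration and has a monotone hazard rate. We determine exactly how far this form of solution extends. Throughout, bidders are independent of one another, each has a full-support prior on a finite grid of costs and durations, and durations cannot be overstated. We attach to each prior a least-squares virtual cost, and call the prior \emph{aligned} if this function does not increase with duration. If all priors are aligned, a deterministic dominant strategy auction is optimal among all Bayesian mechanisms, in every network. If a prior is not aligned, no monotonic auction is optimal for any number $n\ge2$ of routes drawn from it. Moreover, for every fixed rational prior that is not aligned, running an exactly optimal auction is \#P-hard in networks where one node has that prior and the others have only private costs. Finally, for priors from any fixed finite list, a randomized dominant strategy auction comes within an additive $O(h^{1/3}\ln^{2/3}N)$ of the optimum when there are $2\le N\le e^h$ routes of at most $h$ nodes.
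\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a Mobile Ad hoc Network (MANET), packets reach distant destinations only if other devices relay them. Relaying drains a battery, so a device with its own owner has to be paid. Devices also move, so a route serves only for a limited time. Both the cost and the duration of the service are known to those who provide it, and not to the buyer.

Khaledi, Khaledi and Rabiee \cite{KKR} modeled this situation as an auction in which each route bids a cost and a duration. Their main result \cite[Theorems 2 and 3]{KKR} is that expected payment is minimized by choosing the route of least virtual cost and using an explicit payment formula. It assumes that the routes are independent and identically distributed, that cost is independent of duration, and that a hazard rate is monotone.

These assumptions leave two issues open. One is that cost and duration are related in practice. A route with few hops, for instance, tends to be both cheap and long-lived. A reported duration then says something about cost, and a bidder may profit from understating it. The other is that private information is held by nodes, and one node may lie on many routes.

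We allow arbitrary route systems and arbitrary dependence between a bidder's cost and duration. We keep finite types and independence between bidders, and we assume full support. In this model we make three contributions.

First, we replace the distributional assumptions of \cite{KKR} by a necessary and sufficient condition, called alignment, which can be tested in polynomial time. For aligned priors, an explicit shortest path auction is deterministic, truthful in dominant strategies, and optimal among all Bayesian mechanisms in every network. For any other prior, every monotonic auction is suboptimal already for two identically distributed routes (Theorem~\ref{thm:opt}). Theorem~\ref{thm:test} gives closed-form criteria. They cover independence with no hazard rate condition, as well as priors for which the duration constraints bind.

Second, we show that alignment is also the exact computational boundary. Fix \emph{any} rational prior that is not aligned. A single node with this prior, among nodes that have only private costs, makes it \#P-hard to run an exactly optimal auction (Theorem~\ref{thm:hard}).

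Third, we give a randomized dominant strategy auction for all priors, aligned or not (Theorem~\ref{thm:logit}). On two disjoint routes of $h$ nodes with a common prior, it loses $O(h^{1/3})$ against the Bayesian optimum. Every monotonic auction loses $\Omega(\sqrt h)$ there, unless the prior is aligned.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:method} develops the auctions and the dichotomy. Section~\ref{sec:num} evaluates them on two networks, and Section~\ref{sec:con} concludes.

\section{Related work}\label{sec:rel}
When only costs are private, the virtual values of Myerson \cite{Mye} solve the problem; Elkind, Sahai and Steiglitz \cite{ESS} applied them to paths. Work on richer types falls into three categories, summarized in Table~\ref{tab:rel}.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Optimal auctions with more than one private parameter.}
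\label{tab:rel}\centering
\begin{tabular}{lll}
\hline\hline
Category & Work & Scope\\\hline
Explicit & \cite{KKR,MV,IK,PV} & many bidders, monotone virtual values\\
 & \cite{FGKK} & one bidder, any prior on values and deadlines\\
 & \cite{AFHH,HH} & priors that admit suitable virtual values\\\hline
Algorithmic & \cite{AFHHM} & exact optimum for one winner\\
 & \cite{CDW} & additive approximation, general feasible sets\\\hline
Lower bounds & \cite{WZ} & communication, constructed priors of growing support\\
 & \cite{DDT} & \#P-hardness, exponentially many types\\\hline
This paper & & each fixed rational prior: explicit optimum or \#P-hardness\\
\hline\hline
\end{tabular}
\end{table}

The first category gives explicit solutions. The auction of \cite{KKR} follows the network approach of Malakhov and Vohra \cite{MV}. As in \cite{IK,PV}, its hypotheses make the constraints on the second parameter slack. Mierendorff \cite{Mie} treats a binding deadline constraint in a two-period model. Fiat \emph{et al.} \cite{FGKK} solve the ``FedEx problem'' of one buyer with a value and a deadline, and Saxena, Schvartzman and Weinberg \cite{SSW} single out several bidders as the most pressing open direction there.

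Closest to our positive result are two papers. Alaei \emph{et al.} \cite{AFHH} show that maximizing marginal revenue is optimal for revenue-linear agents. Haghpanah and Hartline \cite{HH} certify optimality by tight amortizations, which correspond to our valid scores. The passage from such a certificate to an optimal auction is theirs and Myerson's. We add a canonical candidate for the certificate, an exact test, and the consequences of failing the test. Theorem~\ref{thm:test}(b) is an analogue of the correlation condition of \cite{HH}, and its proof uses a decomposition into monotone paths as in Yang \cite{Yang}.

The second category computes auctions by linear programming. The optimum can be found in polynomial time when there is one winner \cite{AFHHM}, and approximated additively for general feasible sets \cite{CDW}. Our Lemma~\ref{lem:dual}(i) is the usual duality of this literature \cite{CDevW}.

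The third category proves lower bounds. The closest is that of Weinberg and Zhou \cite{WZ}. They construct two-bidder FedEx instances in which selecting an optimal outcome needs communication linear in the support size, and we adopt their definition of the task. The \#P-hardness in \cite{DDT} uses a bidder with exponentially many types. That of Gopalan, Nisan and Roughgarden \cite{GNR} concerns the optimal \emph{value}, in settings where the optimal auction is easy to run. Our hardness concerns running the auction, needs one two-parameter bidder with a constant number of types, and holds for every rational prior outside the positive result.

Quadratic screening programs go back to Rochet and Chon\'e \cite{RC}, and our use of a minimum-norm point is in the spirit of Fujishige \cite{Fuj}. Our randomized auction draws routes as in the exponential mechanism \cite{MT}. Repairing its incentives with a small strictly truthful term is related to \cite{NST}.

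\section{System Model}\label{sec:model}
There are finitely many bidders and a nonempty family of subsets of them, called \emph{routes}. The buyer must select one route. In a network, the bidders are the relay nodes and the routes are the simple source--destination paths. The model of \cite{KKR} is the \emph{single-winner} case, in which every bidder is a route by itself.

Each bidder has a \emph{prior} $\F=(C,D,f,\ell)$, and we omit the bidder's index when possible.
\begin{itemize}
\item $C=\{c_1<\dots<c_r\}\subset[0,\infty)$ is the set of costs. We put $\Delta_k=c_k-c_{k-1}$.
\item $D$ is a finite partially ordered set of durations. A node may thus hold one duration for each of its links.
\item $f$ is a strictly positive probability function on the types $T=C\times D$. Different bidders' types are independent.
\item $\ell:D\to[0,\infty)$ is a nonincreasing breakage charge, which the buyer bears if the bidder is selected. Taking $\ell=0$ gives the objective of \cite{KKR}.
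\end{itemize}
As in \cite{KKR}, overstating a duration is ruled out. Type $(c,d)$ may report $(c',d')$ exactly when $d'\le d$.

A mechanism maps reports to a lottery over routes and to payments. Let $a(t)$ and $p(t)$ be a bidder's selection probability and expected payment when it reports $t$ and the others are truthful. Put $u(c,d)=p(c,d)-c\,a(c,d)$. We require individual rationality (IR), $u\ge0$, and Bayesian incentive compatibility (IC):
\begin{equation}\label{eq:ic}
u(c,d)\ge u(c',d')+(c'-c)\,a(c',d')\qquad\text{whenever }d'\le d.
\end{equation}
Write $\ip{x}{y}=\sum_t f(t)x(t)y(t)$, with norm $\|\cdot\|$, and let
\[
W(a,p)=\ip{1}{p}+\ip{\ell}{a}.
\]
The \emph{expense} of a mechanism is $\sum_iW_i(a_i,p_i)$. Its minimum over all IC and IR mechanisms is $\OPT$.

We write $(c,d)\succeq(c',d')$ if $c\le c'$ and $d\ge d'$. A real function $a$ is \emph{monotonic} if $t\succeq t'$ implies $a(t)\ge a(t')$. A mechanism is monotonic if every $a_i$ is. This is the class over which \cite{KKR} optimizes.

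\section{The proposed method}\label{sec:method}
We first study one bidder and derive a virtual cost from its prior alone. We then ask when minimizing the total virtual cost of a route is optimal.

\subsection{Incentive Compatibility Constraints}
Let $\K$ be the polyhedral cone of pairs $(a,p)$ of real functions on $T$ that satisfy \eqref{eq:ic} and have $u(c_r,d)\ge0$ for all $d$. We allow $a$ to take negative values. When $a\ge0$, membership in $\K$ is the same as IC and IR, because $u(c,d)\ge u(c_r,d)+(c_r-c)a(c_r,d)$.

A \emph{score} is a function $\sigma:T\to\mathbb R$. It is \emph{valid} if
\[
W(a,p)\ge\ip{\sigma}{a}\qquad\text{for all }(a,p)\in\K .
\]
Since $\K$ is finitely generated, the valid scores form a polyhedron, which is rational if the prior is. Since $\pm(1,c_r)\in\K$, all valid scores have the same mean $\mu=c_r+\ip{\ell}{1}$.

A function $a$ is \emph{tight} for a valid score $\sigma$ if $W(a,p)=\ip{\sigma}{a}$ for some $p$ with $(a,p)\in\K$. The tight functions form a convex cone that contains all constants.

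\subsection{The Optimal Payment Function}
Define
\[
U_a(c_k,d)=\sum_{j>k}\Delta_j\,a(c_j,d),\qquad p^a=c\,a+U_a,\qquad
\varphi(c_k,d)=c_k+\ell(d)+\Delta_k\frac{\sum_{j<k}f(c_j,d)}{f(c_k,d)},
\]
where the last term is zero for $k=1$. For unit gaps and $\ell=0$, these are the payment rule of \cite{KKR} and, up to an additive constant, its virtual valuation. The following facts are standard.

\begin{lemma}\label{lem:pay}
(i) $W(a,p^a)=\ip{\varphi}{a}$ for every $a$.
(ii) If $(a,p)\in\K$, then $a$ is nonincreasing in cost and $p\ge p^a$. Hence $\varphi$ is valid.
(iii) If $a$ is nonincreasing in cost and $U_a$ is nondecreasing in duration, then $(a,p^a)\in\K$. This applies to every monotonic $a$.
\end{lemma}
\begin{IEEEproof}
Part (i) follows by exchanging the order of summation. For (ii), the constraints between adjacent costs give
\[
\Delta_k\,a(c_k,d)\le u(c_{k-1},d)-u(c_k,d)\le\Delta_k\,a(c_{k-1},d).
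\]
So $a$ is nonincreasing in cost, and summing the left inequalities gives $u\ge U_a$. For (iii), if $d'\le d$, the two hypotheses give
$U_a(c,d)\ge U_a(c,d')\ge U_a(c',d')+(c'-c)a(c',d')$.
\end{IEEEproof}

\subsection{The Least-Squares Virtual Cost}
Let $(a^*,p^*)$ solve
\begin{equation}\label{eq:qp}
\min_{(a,p)\in\K}\ W(a,p)+\tfrac12\|a\|^2 .
\end{equation}
We call $s=-a^*$ the \emph{least-squares virtual cost}. The prior is \emph{aligned} if $s(c,d)$ is nonincreasing in $d$. A rational convex quadratic program can be solved exactly in polynomial time \cite{KTK}, so alignment of a rational prior can be decided in polynomial time.

We compare $s$ with the \emph{isotonic regression} $\psi$ of $\varphi$. This is the function nearest to $\varphi$ in $\|\cdot\|$ among those whose negative is monotonic. Explicitly,
\[
\psi(t)=\min_{B\ni t}\ \max_{B'\not\ni t}\ \E[\varphi\mid B\setminus B'],
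\]
where $B$ and $B'$ range over sets with monotonic indicators. This formula and the following properties hold on any finite partial order with positive weights \cite[Ch.~1]{RWD}:
\begin{itemize}
\item[(R1)] $\ip{\varphi-\psi}{a}\ge0$ for every monotonic $a$;
\item[(R2)] $\ip{\varphi-\psi}{H\circ\psi}=0$ for every real function $H$;
\item[(R3)] if $\varphi\ge\xi$ and $-\xi$ is monotonic, then $\psi\ge\xi$. In particular $\psi\ge c+\ell\ge0$.
\end{itemize}

\begin{lemma}\label{lem:ls}
(i) The score $s$ is well defined. It is the only valid score $\sigma$ for which $-\sigma$ is tight.
(ii) The following are equivalent: the prior is aligned; $s=\psi$; $\psi$ is valid. If they fail, then $\|\psi\|<\|s\|$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:pay}, the objective of \eqref{eq:qp} is at least $\ip{\varphi}{a}+\frac12\|a\|^2$, and $p\ge p^a$. As $f>0$, its sublevel sets are compact. So a minimizer exists, and $a^*$ is unique by strict convexity. Since $\K$ is a cone, a point $(a^*,p^*)\in\K$ is optimal exactly when $W(a,p)+\ip{a^*}{a}\ge0$ on $\K$, with equality at $(a^*,p^*)$. This is (i).

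On a monotonic $a$, the least value of the objective is $\ip{\varphi}{a}+\frac12\|a\|^2$. Among monotonic functions this is minimized only by $-\psi$, with value $-\frac12\|\psi\|^2$ by (R2). If the prior is aligned, then $-s$ is monotonic by Lemma~\ref{lem:pay}(ii), so $s=\psi$. If $s=\psi$, then $\psi$ is valid. If $\psi$ is valid, then $-\psi$ is tight for it by Lemma~\ref{lem:pay} and (R2), so $s=\psi$ and the prior is aligned. Finally, the value of \eqref{eq:qp} is $-\frac12\|s\|^2$, and this is smaller than $-\frac12\|\psi\|^2$ when $s\ne\psi$.
\end{IEEEproof}

For one score $\sigma_i$ per bidder, let
\[
L(\boldsymbol\sigma)=\E\Big[\min_P\sum_{i\in P}\sigma_i(t_i)\Big],
\]
where $P$ ranges over the routes. This function is concave.

\begin{lemma}\label{lem:dual}
(i) $\OPT$ is the maximum of $L$ over valid scores. If $\boldsymbol\sigma$ is a maximizer, then every optimal mechanism has $W_i(a_i,p_i)=\ip{\sigma_i}{a_i}$ for all $i$, and selects only routes of least total score at every profile.
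(ii) Some maximizer has $\sigma_i=\psi_i$ for every bidder with an aligned prior.
\end{lemma}
\begin{IEEEproof}
For valid scores and any IC and IR mechanism,
\begin{equation}\label{eq:weak}
\sum_iW_i(a_i,p_i)\ge\sum_i\ip{\sigma_i}{a_i}=\E[\text{score of the selected route}]\ge L(\boldsymbol\sigma).
\end{equation}
The buyer's problem is a feasible and bounded linear program in the route lotteries and the pairs $(a_i,p_i)\in\K_i$. Attach the multiplier $f_i(t)\sigma_i(t)$ to the equation that ties $a_i(t)$ to the lotteries. The infimum of the Lagrangian is $L(\boldsymbol\sigma)$ if all scores are valid, and $-\infty$ otherwise. Strong duality gives the first claim. The other claims in (i) follow from equality in \eqref{eq:weak}, since every profile has positive probability.

For (ii), take a maximizer and an aligned bidder $i$. With the other scores fixed, $L=\E\,\Gamma(\sigma_i(t_i))$ for a concave function $\Gamma$ on $\mathbb R$. Let $H$ be its right derivative. Then $H\circ\psi_i$ is monotonic, so validity, Lemma~\ref{lem:pay} and (R2) give
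\[
\E\,\Gamma(\sigma_i)-\E\,\Gamma(\psi_i)\le\ip{\sigma_i-\psi_i}{H\circ\psi_i}\le\ip{\varphi_i-\psi_i}{H\circ\psi_i}=0 .
\]
We may therefore replace $\sigma_i$ by the valid score $\psi_i$, one bidder at a time.
\end{IEEEproof}

\subsection{The Optimal Allocation Rule}
The \emph{score auction} selects a route that minimizes $\sum_{i\in P}\psi_i(t_i)$, and breaks ties by a fixed order on routes. A selected bidder is paid the largest cost in $C$ with which it would still be selected, given its reported duration and the other reports. The other bidders are paid nothing.

In a network with rational priors, the auction runs in polynomial time. Indeed $\psi_i\ge0$, so after ordering tied routes by $\sum_{i\in P}2^i$ we need only shortest path computations.

\begin{lemma}\label{lem:score}
For any priors, the score auction is monotonic, truthful in dominant strategies, and IR at every profile. Its expense is $L(\boldsymbol\psi)$, and no monotonic mechanism has a smaller expense.
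\end{lemma}
\begin{IEEEproof}
Fix the other reports. Lowering bidder $i$'s score lowers all routes through $i$ equally and leaves the rest unchanged. So its selection indicator $A$ is a nonincreasing function of $\psi_i$, and is monotonic. Its payment is $p^A$, and Lemma~\ref{lem:pay}(iii) gives the incentive properties. By (R2), $W_i(A,p^A)=\ip{\psi_i}{A}$. Averaging over the other reports and summing over $i$ gives $L(\boldsymbol\psi)$. By Lemma~\ref{lem:pay} and (R1), a monotonic mechanism has expense at least
$\sum_i\ip{\varphi_i}{a_i}\ge\sum_i\ip{\psi_i}{a_i}\ge L(\boldsymbol\psi)$.
\end{IEEEproof}

\begin{theorem}\label{thm:opt}
(i) If all priors are aligned, then for every family of routes the score auction is optimal among all IC and IR mechanisms.
(ii) If $\F$ is not aligned, then for every $n\ge2$, no monotonic mechanism is optimal in the single-winner case with $n$ bidders of prior $\F$.
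\end{theorem}
\begin{IEEEproof}
In (i), every $\psi_i$ is valid by Lemma~\ref{lem:ls}. Thus $\OPT\ge L(\boldsymbol\psi)$, and Lemma~\ref{lem:score} finishes the proof.

For (ii), suppose that a monotonic mechanism is optimal. By Lemma~\ref{lem:score}, so is the score auction with a uniformly random tie-breaking order. Let $(a,p^a)$ be its common interim rule. Since $L$ is concave and symmetric, it has a maximizer in which all bidders have the same valid score $\sigma$. We show that $\sigma=\psi$.

Suppose $\psi(t)=\psi(t')$. At the profile $(t,t',\dots,t')$ every bidder wins with positive probability, so $\sigma(t)=\sigma(t')$ by Lemma~\ref{lem:dual}. Thus $\sigma$ is constant on each level set of $\psi$.

A type of score $z$ wins with a probability that depends only on $z$ and lies strictly between $\Pr[\psi>z]^{n-1}$ and $\Pr[\psi\ge z]^{n-1}$. So $a$ is a strictly decreasing function of $\psi$. It is therefore a constant plus a combination, with positive coefficients, of the indicators $\one[\psi\le z]$ for all values $z$ of $\psi$ except the largest. These indicators are monotonic, so $\ip{\varphi-\sigma}{\one[\psi\le z]}\ge0$ by validity. Also $\ip{\varphi-\sigma}{1}=0$, and $\ip{\varphi-\sigma}{a}=0$ by Lemma~\ref{lem:dual}. Hence all these inequalities are equalities.

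It follows that $\sigma$ and $\varphi$ have the same mean on each level set of $\psi$. By (R2), $\sigma=\psi$. So $\psi$ is valid and $\F$ is aligned, a contradiction.
\end{IEEEproof}

Thus, if the score auction is optimal for two routes drawn from a prior, it is optimal in every network of nodes drawn from that prior. The next theorem, proved in Appendix~\ref{app:test}, recognizes alignment without solving \eqref{eq:qp}. Regressions along one coordinate use the weights $f$.

\begin{theorem}\label{thm:test}
\begin{itemize}
\item[(a)] For each $d$, let $\bar\varphi(\cdot,d)$ be the nondecreasing regression of $\varphi(\cdot,d)$. If $\bar\varphi$ is nonincreasing in $d$, the prior is aligned. This holds whenever cost and duration are independent.
\item[(b)] Let $D$ be totally ordered and $\ell=0$. If $\Pr[\text{duration}\ge d\mid c]$ is nonincreasing in $c$ for every $d$, then the prior is aligned and $s$ depends only on cost.
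\item[(c)] Let $D=\{1,\dots,m\}$. For each $c$, let $\chi(c,\cdot)$ be the nonincreasing regression of $\varphi(c,\cdot)$, and suppose that $\chi$ is strictly increasing in cost. Then the prior is aligned if and only if, for every $d$,
\[
\Lambda_d(k)=\frac1{\Delta_k}\sum_{d'\ge d}f(c_k,d')\big(\varphi-\chi\big)(c_k,d')
\]
is nondecreasing in $k\in\{2,\dots,r\}$.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:opt}(i) and~\ref{thm:test}(a) contain the optimal auction of \cite{KKR}. Part (b) covers the case in which cheaper routes tend to last longer.

\subsection{Priors That Are Not Aligned}
Fix a rational prior $\F$, and define the problem $\textsc{Route}(\F)$ as follows. The input is an undirected network and a profile of types. One node has prior $\F$. Every other node has a single duration, $\ell=0$, and a rational cost distribution listed in binary in the input. The output is any route that some optimal mechanism selects with positive probability at that profile. An algorithm that runs an optimal auction solves this problem.

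\begin{theorem}\label{thm:hard}
Let $\F$ be any rational prior. If $\F$ is aligned, $\textsc{Route}(\F)$ can be solved in polynomial time. Otherwise it is \#P-hard under polynomial-time Turing reductions, even on networks with six routes.
\end{theorem}

The proof rests on the fact that, without alignment, a bidder's best score jumps as its competition varies. For a finitely supported distribution $G$, let $J_G(\sigma)=\E\min\{\sigma(t),Z\}$, where $Z\sim G$ is independent of $t$. Given $G_0$ and $G_1$, put
\[
J_\theta=(1-\theta)J_{G_0}+\theta J_{G_1},\qquad \lambda=J_{G_1}-J_{G_0}.
\]

\begin{lemma}\label{lem:kink}
Let $\F$ be rational and not aligned. There are finitely supported rational distributions $G_0,G_1$ on $[0,\infty)$, a rational $\theta^*\in(0,1)$, and rational valid scores $\sigma^-,\sigma^+$ that both maximize $J_{\theta^*}$ over valid scores and satisfy $\lambda(\sigma^-)<\lambda(\sigma^+)$.
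\end{lemma}

Lemma~\ref{lem:kink} is proved in Appendix~\ref{app:kink}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
A prior with one duration is aligned, so the first claim follows from Theorem~\ref{thm:opt}(i).

Let $\F$ not be aligned. Given positive integers $w_1,\dots,w_k,b$, it is \#P-hard to count the vectors $x\in\{0,1\}^k$ with $w\cdot x\le b$ (see \cite{DF}). Write this count as $2^kq$. By binary search, it suffices to decide whether $2^kq\ge\nu$ for a given integer $1\le\nu\le2^k$.

\emph{Parameters.} Take the objects of Lemma~\ref{lem:kink}, and put
\[
\lambda^\pm=\lambda(\sigma^\pm),\qquad\rho=(\lambda^+-\lambda^-)/8,\qquad\kappa=\tfrac12\min\{\theta^*,1-\theta^*\}.
\]
Choose an integer $M\ge1$ that bounds $|\sigma^\pm|$ and the supports of $G_0$ and $G_1$. Let $Q$ be uniform on a rational grid from $0$ to $M$ of mesh at most $\rho$. All of these depend only on $\F$. Next put
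\[
q_0=\frac{\nu-1/2}{2^k},\quad \beta=\theta^*-\kappa q_0,\quad \alpha=1-\frac{\kappa}{1-\beta},\quad
\gamma=\frac{\kappa}{2^{k+1}},\quad \eta=\min\Big\{\frac12,\frac{\rho\gamma}{4M}\Big\}.
\]
Then $\alpha,\beta\in(0,1)$.

\emph{The network.} A node with one duration can be given any rational score distribution $Z$ with values $0\le z_1<z_2<\cdots$. Assign it the cost $c_j=\E[Z\mid Z\le z_j]$ with probability $\Pr[Z=z_j]$. These costs increase strictly, and substitution gives $\varphi(c_j)=z_j$. Hence $\psi(c_j)=z_j$.

The network has a path from the source through $v_1,\dots,v_k$ to $y_1$, and an edge from the source to $y_0$. The node $o$, which has prior $\F$, is adjacent to $y_0$, $y_1$ and the destination. For $j=0,1$, a node $e_j$ is adjacent to $y_j$ and the destination. The nodes other than $o$ have the following scores:
\begin{itemize}
\item $v_j$ has score $0$ or $2Mw_j$, with equal probabilities;
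\item $y_1$ has score $2M(b+1)$ with probability $\alpha$, and $0$ otherwise;
\item $y_0$ has score $2M(\sum_jw_j+b+2)$ with probability $\beta$, and $M(2b+1)$ otherwise;
\item $e_j$ has score $Z_j\sim(1-\eta)G_j+\eta Q$.
\end{itemize}
The instance has polynomial size. Let $X_1$ be the total score of $v_1,\dots,v_k,y_1$, and let $X_0$ be the score of $y_0$. Always $|X_1-X_0|\ge M$, and
\[
\theta:=\Pr[X_1<X_0]=\beta+(1-\beta)(1-\alpha)q=\theta^*+\kappa(q-q_0).
\]
Thus $\theta\ge\theta^*+\gamma$ if $2^kq\ge\nu$, and $\theta\le\theta^*-\gamma$ otherwise.

\emph{The optimal score of $o$.} By Lemma~\ref{lem:dual}(ii), some maximizer of $L$ uses the listed scores. Fix one, and let $\sigma$ be its score for $o$. Two of the six routes visit both $y_0$ and $y_1$. Each contains a shorter route through $o$, and its extra nodes have nonnegative scores. The least route score is therefore
\[
\min_{j=0,1}\big(X_j+\min\{\sigma(t),Z_j\}\big).
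\]
As $|Z_1-Z_0|\le M$, this minimum is attained by the index with the smaller $X_j$. The same is true for any other score of $o$. So $\sigma$ maximizes $(1-\eta)J_\theta+\eta J_Q$ over valid scores.

Since $J_Q(\sigma)-J_Q(\sigma^\pm)\le2M$, we obtain $J_\theta(\sigma)\ge J_\theta(\sigma^\pm)-\rho\gamma$. Now $J_\theta=J_{\theta^*}+(\theta-\theta^*)\lambda$ and $J_{\theta^*}(\sigma)\le J_{\theta^*}(\sigma^\pm)$. Hence $(\theta-\theta^*)(\lambda(\sigma)-\lambda^\pm)\ge-\rho\gamma$, which gives
\begin{equation}\label{eq:sep}
\lambda(\sigma)\ge\lambda^+-\rho\ \text{ if }2^kq\ge\nu,\qquad
\lambda(\sigma)\le\lambda^-+\rho\ \text{ otherwise}.
\end{equation}

\emph{Reading off the score.} For each $t\in T$ and each grid point $z$, solve $\textsc{Route}(\F)$ at a profile where $o$ has type $t$ and $Z_0=Z_1=z$. Whichever optimal mechanism an answer comes from, it is a route of least score for our fixed maximizer, by Lemma~\ref{lem:dual}(i). So $\sigma(t)\le z$ if the answer contains $o$, and $\sigma(t)\ge z$ if it does not.

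Let $\hat\sigma(t)$ be the largest $z$ whose answer avoids $o$, or $0$ if there is none. It is within $\rho$ of the point of $[0,M]$ nearest to $\sigma(t)$. The function $x\mapsto\E_{G_1}\min\{x,Z\}-\E_{G_0}\min\{x,Z\}$ is $1$-Lipschitz and is constant on each side of $[0,M]$. Thus $|\lambda(\hat\sigma)-\lambda(\sigma)|\le\rho$. By \eqref{eq:sep}, $2^kq\ge\nu$ exactly when $\lambda(\hat\sigma)>(\lambda^-+\lambda^+)/2$.
\end{IEEEproof}

\subsection{A Randomized Auction for Arbitrary Priors}
Even without alignment, $(-s,p^*)$ lies in $\K$. So a selection probability that decreases linearly in $s$ can be implemented. On long routes we can afford a selection rule that is nearly linear in each score. Choose $K$ and $R>0$ such that, for every bidder,
\[
|T_i|\le K,\qquad|s_i-\mu_i|\le R,\qquad|\varphi_i-s_i|\le R .
\]
These numbers depend only on the list of priors in use.

\begin{theorem}\label{thm:logit}
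Suppose there are $N$ routes, each with at most $h$ bidders. For every $\tau\ge8KR$ there is a mechanism with expense at most
\[
L(\boldsymbol s)+\tau\ln N+144KR^3h/\tau^2 .
\]
It is truthful in dominant strategies in expectation over its lottery, and IR at every outcome. If $2\le N\le e^h$, a suitable $\tau$ gives expense at most $\OPT+11KR\,h^{1/3}\ln^{2/3}N$.
\end{theorem}
\begin{IEEEproof}
Let $g(t)$ be the number of types $t'\succeq t$, minus the mean of this number. Then $|g|\le K-1$, and $g(t)\le g(t')-1$ whenever $t\succeq t'$ and $t\ne t'$. Put $\delta=8R^2/\tau\le R/K$ and $x_i=s_i+\delta g_i$, so that $|x_i-\mu_i|\le2R$. Select route $P$ with probability proportional to $\exp(-\sum_{i\in P}x_i(t_i)/\tau)$.

\emph{Payments.} Fix a bidder and the other reports. Let $H(y)$ be its selection probability when its score is $y$. Then $H'=-H(1-H)/\tau$, so $|H'|\le H/\tau$ and $|H''|\le|H'|/\tau$. Put $\alpha=H(\mu)$ and $\beta=-H'(\mu)\ge0$. Since $e^{2R/\tau}<2$,
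\begin{equation}\label{eq:slope}
|H'(y)|\le2\beta\quad\text{and}\quad\beta\le2H(y)/\tau\qquad\text{for }|y-\mu|\le2R .
\end{equation}
By Taylor's formula, the allocation $A=H\circ x$ satisfies
\[
A=(\alpha+\beta\mu)-\beta s+b,\qquad b=\varepsilon-\beta\delta g,\qquad|\varepsilon|\le4R^2\beta/\tau=\beta\delta/2 .
\]
So $b$ is monotonic and $|b|\le K\beta\delta$. Set the expected payment to
\[
p=(\alpha+\beta\mu)c_r+\beta p^*+p^b .
\]
Then $(A,p)$ is a sum of three members of $\K$, so truth is a dominant strategy and $p\ge cA$. Paying $p/A$ upon selection, and nothing otherwise, gives IR at every outcome. The first two summands have $W(a,p)=\ip{s}{a}$, and therefore
\begin{equation}\label{eq:excess}
W(A,p)-\ip{s}{A}=\ip{\varphi-s}{b}\le KR\beta\delta .
\end{equation}

\emph{Expense.} By \eqref{eq:slope}, $\sum_i\E\beta_i\le\frac2\tau\sum_i\E A_i\le2h/\tau$. Also $|\ip{g}{A}|=|\ip{g}{A-\alpha}|\le4KR\beta$. Hence
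\begin{equation}\label{eq:cov}
\Big|\E\sum_ig_iA_i\Big|\le8KRh/\tau .
\end{equation}
The same argument proves \eqref{eq:cov} for the probabilities $A_i^0$ obtained by using $\boldsymbol s$ in place of $\boldsymbol x$.

Fix a profile and let $\Phi(\boldsymbol y)=-\tau\ln\sum_P\exp(-\sum_{i\in P}y_i/\tau)$. This function is concave, it is at most the least route score, and its gradient is the vector of selection probabilities. Moreover, $\sum_ix_iA_i-\Phi(\boldsymbol x)$ is $\tau$ times the entropy of the lottery. Thus
\[
\sum_is_iA_i\le\Phi(\boldsymbol x)+\tau\ln N-\delta\sum_ig_iA_i
\le\min_P\sum_{i\in P}s_i+\tau\ln N+\delta\sum_ig_i(A_i^0-A_i).
\]
Take expectations and apply \eqref{eq:excess} and \eqref{eq:cov}. The expense is at most $L(\boldsymbol s)+\tau\ln N+18KR\delta h/\tau$, which is the first bound. For the second, take $\tau=8KR(h/\ln N)^{1/3}$ and use $L(\boldsymbol s)\le\OPT$.
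\end{IEEEproof}

\section{Evaluation}\label{sec:num}
We compare optimal and monotonic auctions in two scenarios. Both are solved analytically.

In the first, two routes bid as single bidders. Let $C=\{1,2,3\}$, $D=\{1,2\}$, $\ell=0$, and
\[
f(\cdot,1)=(1,2,1)/8,\qquad f(\cdot,2)=(1,1,2)/8 .
\]
Then $\varphi(\cdot,1)=(1,\frac52,6)$ and $\varphi(\cdot,2)=(1,3,4)$. The regression $\chi=\psi$ replaces the two middle values by $\frac83$. Since $\Lambda_2(2)=\frac1{24}>0=\Lambda_2(3)$, the prior is not aligned. Theorem~\ref{thm:hard} therefore applies to a prior with only six types.

Selecting the smaller $\varphi$, with fair ties, gives $a(\cdot,1)=(14,10,1)/16$ and $a(\cdot,2)=(14,7,4)/16$. Here $U_a(\cdot,1)=(11,1,0)/16$ and $U_a(\cdot,2)=(11,4,0)/16$, so $(a,p^a)$ is IC by Lemma~\ref{lem:pay}. It is optimal, with expense $L(\boldsymbol\varphi)=137/64$. The best monotonic auction pays $L(\boldsymbol\psi)=138/64$. Note that $a(2,2)<a(2,1)$. So IC does not imply monotonicity in duration, contrary to \cite[Appendix B]{KKR}.

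The second scenario shows that the loss grows with the length of the routes, for every prior that is not aligned. Write $\operatorname{sd}$ for standard deviation under $f$.

\begin{corollary}
Take two disjoint routes of $h$ nodes, all with the same fixed prior. As $h\to\infty$,
\[
\OPT=h\mu-\operatorname{sd}(s)\sqrt{h/\pi}+o(\sqrt h),
\]
and the auction of Theorem~\ref{thm:logit} has expense $\OPT+O(h^{1/3})$. The best monotonic mechanism has expense
\[
\OPT+\big(\operatorname{sd}(s)-\operatorname{sd}(\psi)\big)\sqrt{h/\pi}+o(\sqrt h).
\]
The coefficient is positive exactly when the prior is not aligned.
\end{corollary}
\begin{IEEEproof}
Give every node a score $\sigma$ of mean $\mu$, and let $S$ and $S'$ be the two route totals. By the central limit theorem and uniform integrability,
\[
L(\boldsymbol\sigma)=h\mu-\tfrac12\E|S-S'|=h\mu-\operatorname{sd}(\sigma)\sqrt{h/\pi}+o(\sqrt h).
\]
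Theorem~\ref{thm:logit} gives $L(\boldsymbol s)\le\OPT\le L(\boldsymbol s)+O(h^{1/3})$. By Lemma~\ref{lem:score}, the best monotonic expense is $L(\boldsymbol\psi)$. Both $s$ and $\psi$ have mean $\mu$, so the last claim follows from Lemma~\ref{lem:ls}(ii).
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
For independent bidders with finite full-support priors, one quadratic program decides whether the auction of \cite{KKR} extends to dependent costs and durations. Aligned priors admit an optimal shortest path auction in every network. Every other rational prior makes exact optimality \#P-hard in some family of networks, although the least-squares virtual cost still gives a small additive loss when routes are long and few.

The hardness concerns exact optimality at every profile. It does not apply to the single-winner case, which linear programming solves. Durations enter our objective through a sum of charges, so a charge on the shortest link duration of a route is covered only when bidders are whole routes. That objective for individual nodes, and the best exponent in Theorem~\ref{thm:logit}, remain open.

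\appendices
\section{Proof of Theorem~\ref{thm:test}}\label{app:test}
\emph{Part (a).} The function $\bar\varphi$ solves a relaxation of the problem that defines $\psi$, and by hypothesis it is feasible for that problem. So $\bar\varphi=\psi$. Let $(a,p)\in\K$. Lemma~\ref{lem:pay}(ii) and (R1), applied at each duration, give $W(a,p)\ge\ip{\varphi}{a}\ge\ip{\bar\varphi}{a}$. Thus $\psi$ is valid.

Let $\varphi_0$ be the function $\varphi$ of the marginal cost distribution with no charge, and let $\psi_0$ be its regression. Under independence, $\bar\varphi(c,d)=\psi_0(c)+\ell(d)$, which is nonincreasing in $d$.

\emph{Part (b).} By the quantile coupling, the duration can be written as $d_\omega(c)$, where $\omega$ is independent of $c$ and each $d_\omega$ is nonincreasing. Fix $(a,p)\in\K$ and $\omega$. Let $a_k$ and $u_k$ be the values at $(c_k,d_\omega(c_k))$, and put $\tilde a_k=\max_{l\ge k}a_l$. For $j<l$, \eqref{eq:ic} gives $u_j\ge u_l+(c_l-c_j)a_l$.

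We claim that $u_j\ge\sum_{k>j}\Delta_k\tilde a_k$. This holds for $j=r$. For $j<r$, choose $l>j$ with $a_l=\tilde a_{j+1}$. Then $\tilde a_k=a_l$ for $j<k\le l$, and the claim follows by backward induction.

The sequence $\tilde a$ is nonincreasing, $\tilde a\ge a$, and $\psi_0\ge c$. Taking expectations over cost and using (R1),
\[
\E[ca+u]\ge\E[ca+(\varphi_0-c)\tilde a]\ge\E[ca+(\psi_0-c)\tilde a]\ge\E[\psi_0a].
\]
Averaging over $\omega$ shows that $\psi_0$ is valid. Since $-\psi_0$ is monotonic and $\ip{\varphi}{\psi_0}=\E[\varphi_0\psi_0]=\|\psi_0\|^2$, it is tight for $\psi_0$. So $s=\psi_0$ by Lemma~\ref{lem:ls}(i).

\emph{Part (c).} As in (a), $\chi=\psi$. By (R1) and (R2) at each cost, $\Lambda_d\ge0$ and $\Lambda_1=0$. At cost $c_1$ we have $\varphi=c_1+\ell=\psi$, and we set $\Lambda_d(1)=0$.

Suppose that every $\Lambda_d$ is nondecreasing, and let $(a,p)\in\K$. Define $\hat a(c_1,d)=a(c_1,d)$ and $\hat a(c_k,d)=(u(c_{k-1},d)-u(c_k,d))/\Delta_k$ for $k\ge2$. Then $\hat a\ge a$ and $u=U_{\hat a}+u(c_r,\cdot)$. As $\psi\ge c+\ell$,
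\[
W(a,p)-\ip{\psi}{a}=\ip{c+\ell-\psi}{a}+\ip{1}{u}\ge\ip{\varphi-\psi}{\hat a}+\E\,u(c_r,d).
\]
Put $y_d(k)=u(c_k,d)-u(c_k,d-1)\ge0$ and $q_d=\Pr[\text{duration}\ge d]$. Summing by parts, first over durations and then over costs, turns the right side into
\[
u(c_r,1)+\sum_{d\ge2}\Big[\sum_{k<r}\big(\Lambda_d(k+1)-\Lambda_d(k)\big)y_d(k)+\big(q_d-\Lambda_d(r)\big)y_d(r)\Big].
\]
The bound $\psi\ge c+\ell$ also gives $\Lambda_d(r)\le\sum_{d'\ge d}\sum_{j<r}f(c_j,d')\le q_d$. Every term is thus nonnegative, and $\psi$ is valid.

Conversely, suppose that $\Lambda_d(k+1)<\Lambda_d(k)$ for some $d$ and $k\ge2$. Let
\[
b(c_j,d')=\one[d'\ge d]\Big(\frac{\one[j=k+1]}{\Delta_{k+1}}-\frac{\one[j=k]}{\Delta_k}\Big).
\]
Then $U_b(c_j,d')=\one[d'\ge d,\ j=k]$, which is nondecreasing in duration. Since $\psi$ is strictly increasing in cost, $a=b-M\psi$ is nonincreasing in cost for large $M$. So $(a,p^a)\in\K$ by Lemma~\ref{lem:pay}(iii). By (R2),
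\[
W(a,p^a)-\ip{\psi}{a}=\ip{\varphi-\psi}{b}=\Lambda_d(k+1)-\Lambda_d(k)<0 .
\]
Hence $\psi$ is not valid.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:kink}}\label{app:kink}
Let $v(z)$ be the maximum of $\E\min\{\sigma(t),z\}$ over valid scores. By the duality argument of Lemma~\ref{lem:dual},
\begin{equation}\label{eq:single}
v(z)=\min\{W(a,p)+z\ip{1}{1-a}:(a,p)\in\K,\ 0\le a\le1\}.
\end{equation}
So $v$ is concave and piecewise linear, with finitely many breakpoints, all rational. We have $v(0)=0$, and $v(z)=\mu$ for $z\ge\max\varphi$. Choose rationals $0=z_0<\dots<z_k$, with $z_k\ge\max\varphi$, that include every breakpoint in $[0,z_k]$.

\emph{Step 1: no valid score attains all of $v(z_0),\dots,v(z_k)$.} Suppose that $\sigma$ does. The cases $z_0$ and $z_k$ force $0\le\sigma\le z_k$. The function $z\mapsto\E\min\{\sigma,z\}$ is concave, is at most $v$, and agrees with $v$ at every $z_j$. So it equals $v$ on $[0,z_k]$.

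Take $z$ strictly between two consecutive values of $\sigma$, and let $B=\{\sigma<z\}$. Any minimizer $(a,p)$ of \eqref{eq:single} satisfies
\[
v(z)\ge\ip{\sigma}{a}+z\ip{1}{1-a}\ge\E\min\{\sigma,z\}=v(z).
\]
Therefore every minimizer has $a=\one_B$, and $\one_B$ is tight for $\sigma$. Since $-\sigma$ is a constant plus a nonnegative combination of these indicators, it is tight. Thus $\sigma=s$ by Lemma~\ref{lem:ls}(i).

We next show that $\one_B$ is monotonic. Fix a minimizer $(\one_B,p)$ and let
\[
B'=\{(c,d):\ c+\ell(d)\le z\ \text{ and }\ (c,d)\succeq t'\text{ for some }t'\in B\}.
\]
The indicator $a'$ of $B'$ is monotonic, so $(a',p^{a'})$ is feasible in \eqref{eq:single}. It pays a type $(c,d)\in B'$ the largest cost $\pi_d$ with $(\pi_d,d)\in B'$. We compare the contributions of each type $t=(c,d)$ to the objective.
\begin{itemize}
\item If $t\notin B$, the old contribution is $p(t)+z\ge z$. The new one is $z$ or $\pi_d+\ell(d)\le z$.
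\item If $t\in B\setminus B'$, the old contribution is at least $c+\ell(d)>z$. The new one is $z$.
\item If $t\in B\cap B'$, some $(c',d')\in B$ has $c'\ge\pi_d$ and $d'\le d$. IC and IR give $p(t)\ge p(c',d')\ge c'\ge\pi_d$, so the payment does not rise.
\end{itemize}
So $(a',p^{a'})$ is also a minimizer, and $B'=B$. As this holds for every such $z$, the function $-s$ is monotonic. Then $\F$ is aligned, a contradiction.

\emph{Step 2: locating the jump.} Let $V(G)$ be the maximum of $J_G$ over valid scores, and let $G^{(j)}$ be uniform on $z_0,\dots,z_j$. By Step 1, the inequality
\[
V(G^{(j)})<\frac1{j+1}\sum_{l\le j}v(z_l)
\]
holds for $j=k$. It fails for $j=0$. Take the least $j$ for which it holds. Let $G_0=G^{(j-1)}$, and let $G_1$ be the point mass at $z_j$. Then $\theta\mapsto\max_\sigma J_\theta(\sigma)$ lies strictly below its chord over $[0,1]$ at $\theta=1/(j+1)$, so it is not affine.

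Maximizing $J_\theta$ is a bounded linear program over a fixed rational polyhedron, with one auxiliary variable for each term $\min\{\sigma(t),z_l\}$. Hence one finite set of rational valid scores contains a maximizer for every $\theta\in[0,1]$. The maximum is the upper envelope of their affine functions $\theta\mapsto J_\theta(\sigma)$, whose slopes are $\lambda(\sigma)$. As the envelope is not affine, two of these functions with different slopes attain it at some rational $\theta^*\in(0,1)$. They give $\sigma^-$ and $\sigma^+$.\hfill$\blacksquare$

\end{document}
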